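# ON ASYMPTOTICALLY FASTEST SEQUENTIAL RANDOM DISTORTION TESTING OF NON-STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential random distortion testing asks whether the empirical means of an unknown non-stationary signal, observed in Gaussian noise, stay within a tolerance of a nominal value. Khanduri, Pastor, Sharma and Varshney showed that their SeqRDT test terminates and that its error probabilities vanish as its buffer grows. We construct a test that meets prescribed levels $\alpha,\beta$ for every signal without a buffer. Under their convergence assumption, its stopping time is asymptotically the stochastically smallest among all tests with these levels, including tests tailored to the signal.

Under the alternative, let the signal have a trend with $k$ monotone pieces. The probability that a competitor has decided correctly by time $N$ while our test is still sampling is then
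$$O\big((k\log(eN))^{2/3}/\log^{1/6}(1/\alpha)\big).$$
For $\alpha=\beta$ and $N\ge\log(1/\alpha)$, no test improves this order when it is small. Tests that threshold the empirical mean can be slower by an arbitrarily large factor.

***Index Terms***— Sequential tests, random distortion testing, non-stationary signals, shortcoming, taut string

## 1. INTRODUCTION

A sequential test is judged by how often it errs and how long it samples. For two simple hypotheses and independent and identically distributed (iid) data, Wald's test has the smallest expected sample size among tests with no larger error probabilities [1]. For composite hypotheses, generalized likelihood ratio stopping rules go back to Schwarz [2]. First-order optimality is now known for very general iid models [3, 4], and for non-iid parametric models whose normalized log-likelihood ratios converge [5]. A central limit theorem for the stopping time of an optimal iid mean test is given in [6].

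Random distortion testing (RDT) [7] treats signals for which no such model is available. Its sequential version, SeqRDT, compares the empirical mean with two thresholds. Theorem 4.2 of [8] states that SeqRDT stops almost surely and that its error probabilities vanish as its initial buffer grows. The journal version [9] derives error bounds from which the buffer is chosen, and [10] truncates the test. Prescribed levels can also be obtained from confidence sequences for a running mean [11, 12], so error control alone is not our contribution. To our knowledge, the fastest possible decision for a given non-stationary signal has not been determined.

This paper addresses that question. The hypotheses constrain all empirical means simultaneously, and we use the distance from the whole observed path to these constraints. Theorem 4.2 and Corollary 4.3 show that the resulting test asymptotically matches every competitor at every time. Theorem 5.1 gives a matching lower bound on the rate. Proposition 5.2 shows that no choice of thresholds on the empirical mean achieves the same.

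Several ideas come from earlier work. Our criterion is a sequential version of the *shortcoming*, which Oosterhoff [13] and Kallenberg [14] studied at vanishing levels for fixed-sample tests in fixed dimension. One of our statistics is a taut string, and Proposition 4.1(i) adapts the principle that taut strings have few local extremes [15]. The noise bound rests on the classical chi-bar-square law [16]. The lower bound uses the standard mixture method, with geometrically growing blocks as in the fixed-level analysis of the monotone cone in [17].

## 2. NOTATIONS

For a sequence $u$, write $u^N=(u_1,\dots,u_N)$, $S_n(u)=\sum_{j\le n}u_j$ and $\langle u\rangle_n=S_n(u)/n$. For $u\in\mathbb R^N$, let $\kappa(u)$ be the least number of intervals in a partition of $\{1,\dots,N\}$ such that $u$ is weakly monotone on each interval. The indicator vector of a set $I$ is $\mathbf 1_I$.

The Euclidean projection onto a closed convex set $K$ is $\Pi_K$. It satisfies
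$$(y-\Pi_Ky)\cdot(u-\Pi_Ky)\le0\qquad\text{for all }u\in K.\tag{1}$$
The standard Gaussian upper tail is $Q$, so $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. The letter $C$ denotes constants that depend only on the tolerance $\tau$.

For $\gamma\in(0,1/2)$ and integers $N,k\ge1$, put $L=\log(1/\gamma)$, $d=k\log(eN)$ and
$$r_\gamma(N,k)=\sqrt{2L+4L^{1/3}d^{2/3}+8d},\qquad \varepsilon_\gamma(N,k)=\frac{d^{2/3}}{L^{1/6}}.$$
If $\varepsilon=\varepsilon_\gamma(N,k)\le1$, then $L\ge1$ and $d/\sqrt L=\varepsilon^{3/2}L^{-1/4}\le\varepsilon$. In that case $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$ gives
$$r_\gamma(N,jk)\le\sqrt{2L}+5j\varepsilon\qquad(j\ge1).\tag{2}$$

## 3. MATHEMATICAL FORMULATION AND ANALYSIS

We observe $Y=\Xi+X$, where $X_1,X_2,\dots$ are iid $\mathcal N(0,1)$. We subtract the nominal value, so that it equals $0$. Given $\tau>0$ and $N_0\ge1$, the hypotheses are
$$\begin{aligned}
\mathcal H_0&:\ |\langle\Xi\rangle_n|\le\tau\ \text{ for all }n\ge N_0\ \text{ (a.s.)},\\
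\mathcal H_1&:\ |\langle\Xi\rangle_n|>\tau\ \text{ for all }n\ge N_0\ \text{ (a.s.)}.
\end{aligned}$$
We write $\mathbb P_\xi$ when $\Xi$ equals a deterministic signal $\xi$. The following is the convergence setting of [8]. We impose it only where stated.

**Assumption 3.1** *The process $\Xi$ is independent of $X$, and $\langle\Xi\rangle_N$ converges a.s. to a finite limit $\Xi_\infty$ with $|\Xi_\infty|\neq\tau$ a.s.*

A sequential test $(T',D')$, possibly randomized, consists of a stopping time and a decision in $\{0,1\}$ made at that time. Its false alarm probability $P_{FA}$ is $\mathbb P[T'<\infty,D'=1]$ under $\mathcal H_0$. Its missed detection probability $P_{MD}$ is $\mathbb P[T'<\infty,D'=0]$ under $\mathcal H_1$.

Let $\mathcal T(\alpha,\beta)$ be the class of tests with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$ for all deterministic signals satisfying Assumption 3.1. Put $\gamma_1=\alpha$ and $\gamma_0=\beta$. For $\xi$ satisfying $\mathcal H_i$, the *shortcoming* of a test with stopping time $T$ is
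$$\Delta_N(\xi;T)=\sup_{(T',D')\in\mathcal T(\alpha,\beta)}\mathbb P_\xi[T'\le N<T,\ D'=i].$$
The competitor may depend on both $\xi$ and $N$. Our bounds involve the following quantity, which the test does not need to know.

**Definition 3.2** *The complexity $k_N(\xi)$ is the least integer $k\ge1$ such that:*

- *under $\mathcal H_1$, some trend $\zeta\in\mathbb R^N$ with $\kappa(\zeta)\le k$ satisfies $|\langle\xi\rangle_n-\langle\zeta\rangle_n|\le\tau/2$ for $N_0\le n\le N$;*
- *under $\mathcal H_0$, $|\xi_n|\le(2\tau-1/k)n$ for $k<n\le N$.*

**Remark 1** The complexity is at most $N$ and is nondecreasing in $N$. It is small in the following cases.

(a) Under $\mathcal H_0$, it is bounded if $\limsup|\langle\xi\rangle_n|<\tau$, since $\xi_n=n\langle\xi\rangle_n-(n-1)\langle\xi\rangle_{n-1}$.

(b) Under $\mathcal H_1$, it is bounded if $\langle\xi\rangle_n\to\xi_\infty$. Take $S_n(\zeta)=S_n(\xi)$ up to a sufficiently large index and $S_n(\zeta)=n\xi_\infty$ afterwards.

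(c) Under $\mathcal H_1$, it is $O(\log N)$ if $\sup_n|\xi_n|\le B$. Take $\zeta$ to be the block averages of $\xi$ on the grid $n_0=0$, $n_1=1$, $n_{j+1}=\lceil(1+\tau/(4B))n_j\rceil$. For $n_j\le n<n_{j+1}$ we then have $|S_n(\xi-\zeta)|\le2B(n-n_j)\le\tau n/2$.

In particular, the complexity is a.s. bounded under Assumption 3.1.

We first control the noise in all piecewise monotone directions.

**Proposition 3.3** *For $\gamma\in(0,1/2)$ and an integer $M\ge0$, the event*
$$E_\gamma=\{w\cdot X^N\le r_\gamma(N,\kappa(w))\|w\|\ \text{ for all }N>M,\ w\in\mathbb R^N\}$$
*has probability at least $1-\gamma/(M+1)$.*

*Proof.* Let $\mathcal M$ be the cone of nondecreasing, or of nonincreasing, vectors in $\mathbb R^m$. We use the following classical fact [16, Ch. 2]: $\|\Pi_{\mathcal M}X^m\|^2$ is a mixture of $\chi^2_l$ laws, $1\le l\le m$, whose weights $p_l$ satisfy $\sum_lp_lt^l=t(t+1)\cdots(t+m-1)/m!$. Hence, for $t>1$,
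$$\mathbb E\exp\Big(\tfrac{1-t^{-2}}2\|\Pi_{\mathcal M}X^m\|^2\Big)=\prod_{j=1}^m\Big(1+\frac{t-1}j\Big)\le(em)^{t-1}.$$

Fix $N$, a partition into $k$ intervals, and a direction of monotonicity on each interval. There are at most $2^kN^{k-1}$ such choices. Let $K$ be the corresponding product cone. Then $w\cdot X^N\le\|w\|\,\|\Pi_KX^N\|$ for $w\in K$, and independence gives
$$\mathbb P[\|\Pi_KX^N\|>r]\le\exp\big((t-1)d-(1-t^{-2})r^2/2\big).$$
For $t=2+(L/d)^{1/3}$,
$$\frac{L+(t+1)d}{1-t^{-2}}=L+\frac L{t^2-1}+(t+1)d+\frac d{t-1}\le L+2L^{1/3}d^{2/3}+4d.$$
The right side is $r_\gamma(N,k)^2/2$. So the probability at $r=r_\gamma(N,k)$ is at most $\gamma(eN)^{-2k}$. A union bound gives
$$\mathbb P[E_\gamma^c]\le\gamma\sum_{N>M}\frac1{N^2}\sum_{k\ge1}\Big(\frac2{e^2}\Big)^k\le\sum_{N>M}\frac\gamma{N(N+1)}=\frac\gamma{M+1}.\qquad\square$$

The next proposition limits what any competitor can do.

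**Proposition 3.4** *Let $(T',D')\in\mathcal T(\alpha,\beta)$, $A=\{T'\le N,D'=i\}$ and $L=\log(1/\gamma_i)$.*

*(i) Suppose $u\in\mathbb R^N$ satisfies the constraints of $\mathcal H_{1-i}$ for $N_0\le n\le N$, with $>$ relaxed to $\ge$. Then $\mathbb P_u[A]\le\gamma_i$.*

*(ii) Let $K$ be a nonempty closed convex set of such vectors, let $\xi^N\notin K$, and let $L\ge1$. There are $\rho>0$ and a unit vector $v$ such that, under $\mathbb P_\xi$, the variable $U=\rho+v\cdot X^N$ satisfies*
$$U\le\operatorname{dist}(Y^N,K),\qquad\mathbb P_\xi[A,\ U\le\sqrt{2L}]\le L^{-1/6}.$$

*Proof.* (i) If $i=1$, extend $u$ by setting $S_n=0$ for $n>N$. If $i=0$, extend $(1+\eta)u$, with $\eta>0$, by setting $S_n=2\tau n$ for $n>N$. These signals satisfy $\mathcal H_{1-i}$ and Assumption 3.1. Since $\mathbb P_u[A]$ is continuous in $u\in\mathbb R^N$, we may let $\eta\downarrow0$.

(ii) Put $u=\Pi_K\xi^N$, $\rho=\|\xi^N-u\|$ and $v=(\xi^N-u)/\rho$. Then $U=v\cdot(Y^N-u)$, and (1) gives the first claim.

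Let $x=\sqrt{2L}-L^{-1/6}$. On $\{U\le x\}$, the likelihood ratio of $\xi^N$ against $u$ satisfies
$$e^{\rho U-\rho^2/2}\le e^{x^2/2}\le e^{L-0.9L^{1/3}}.$$
By (i), $\mathbb P_\xi[A,U\le x]\le e^{-0.9L^{1/3}}\le\frac12L^{-1/6}$. The density of $U$ is below $1/2$, so the event $\{x<U\le\sqrt{2L}\}$ adds at most $\frac12L^{-1/6}$. $\square$

Letting $N\to\infty$ in (i) shows that tests in $\mathcal T(\alpha,\beta)$ keep their levels for all deterministic signals, convergent or not.

## 4. SEQUENTIAL TEST

For $N_0\le m\le N$ and $s=\pm1$, define the following polyhedra in $\mathbb R^N$:
$$\begin{aligned}
K_0&=\{u:\ |S_n(u)|\le\tau n\text{ for }N_0\le n\le N\},\\
K_{m,s}&=\{u:\ sS_n(u)\ge\tau n\text{ for }m\le n\le N,\ \text{ and }su_m\ge\tau(2m-1)\text{ if }m>N_0\}.
\end{aligned}$$
Under $\mathcal H_0$, $\Xi^N\in K_0$. Under $\mathcal H_1$, $\Xi^N\in K_{m,s}$, where $s$ is the sign of $S_N(\Xi)$ and $m\ge N_0$ is the first index from which the partial sums keep this sign up to $N$.

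The test uses the statistics
$$W_N=Y^N-\Pi_{K_0}Y^N,\qquad R_N=\min_{m,s}\operatorname{dist}(Y^N,K_{m,s}),$$
which require at most $2N+1$ convex quadratic programs. Fix a buffer size $M\ge0$; the choice $M=0$ is allowed. At each time $N\ge\max(N_0,M+1)$:

1. Stop with $D=1$ if $\|W_N\|>r_\alpha(N,\kappa(W_N))$ or $\sqrt N(|\langle Y\rangle_N|-\tau)>r_\alpha(N,1)$.
2. Otherwise, stop with $D=0$ if $R_N>r_\beta(N,2)$.
3. Otherwise, take another observation.

Let $T$ be the stopping time. Its analysis needs three deterministic facts.

**Proposition 4.1** *Let $N\ge N_0$ and $y\in\mathbb R^N$.*

*(i) Let $0\le j\le N$. Suppose $\kappa(\zeta)\le k$ and $|\langle y\rangle_n-\langle\zeta\rangle_n|<\tau$ for $\max(N_0,j+1)\le n\le N$. Then $\kappa(y-\Pi_{K_0}y)\le3k+j$.*

*(ii) For all $m,s$, we have $\kappa(y-\Pi_{K_{m,s}}y)\le2$.*

*(iii) If $m>N_0$ and $B\ge\tau+\max_{N_0\le n\le N}|\langle y\rangle_n|$, then*
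$$\operatorname{dist}^2(y,K_{N_0,s})\le\operatorname{dist}^2(y,K_{m,s})+V_m,$$
*where $V_m=\big[mB^2-(\tau(2m-1)-|y_m|)_+^2\big]_+$.*

*Proof.* (i) Let $w=y-\Pi_{K_0}y$. The Karush–Kuhn–Tucker (KKT) conditions give $w=\sum_{n=N_0}^N\lambda_n\mathbf 1_{[1,n]}$, with $S_n(y-w)=\tau n\operatorname{sign}\lambda_n$ whenever $\lambda_n\ne0$. Put
$$f_n=S_n(\zeta-w)=S_n(\zeta-y)+S_n(y-w).$$
If $n>j$ and $\lambda_n\neq0$, then $f_n\lambda_n>0$. Moreover, for $N_0\le n<N$,
$$f_{n+1}-2f_n+f_{n-1}=\zeta_{n+1}-\zeta_n+\lambda_n.\tag{3}$$

List the indices $n>j$ with $\lambda_n\ne0$, and group them into $\nu$ maximal runs of equal sign. For $1<l<\nu$, let $I_l$ be the set of integers strictly between the end of run $l-1$ and the start of run $l+1$.

Suppose run $l$ is negative. Then $f$ is negative somewhere in $I_l$ and positive at both adjacent endpoints, so (3) is positive at some $n\in I_l$. Since $\lambda_n\le0$ on $I_l$, this forces $\zeta_{n+1}>\zeta_n$. In the same way, a positive run forces $\zeta_{n+1}<\zeta_n$ at some $n\in I_l$.

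Thus, if $\nu>3$, each of the $\nu-3$ intervals $I_l\cup I_{l+1}$ contains the right endpoint of a non-final monotone piece of $\zeta$. An integer belongs to at most three of these intervals. Hence $\nu-3\le3(k-1)$, and $\nu\le3k$ in all cases. After index $j$, the vector $w$ has at most $\max(\nu,1)$ monotone pieces. The first $j$ indices add at most $j$ more.

(ii) By the KKT conditions, $s(\Pi_{K_{m,s}}y-y)=\sum_{n\ge m}\lambda_n\mathbf 1_{[1,n]}+\mu\mathbf 1_{\{m\}}$ with nonnegative coefficients. This vector is constant before $m$ and nonincreasing from $m$ on.

(iii) By symmetry take $s=1$, and put $w=\Pi_{K_{m,1}}y-y$. Replace each of the first $m$ entries of $w$ by $\max(B,\langle w\rangle_m)$, and call the result $w'$. For $N_0\le n\le m$ we have $S_n(y+w')\ge\tau n$. For $n\ge m$ we have $S_n(w')\ge S_n(w)$. Therefore $y+w'\in K_{N_0,1}$.

If the maximum is $\langle w\rangle_m$, then $\|w'\|\le\|w\|$. Otherwise $\|w'\|^2-\|w\|^2\le mB^2-w_m^2$, and $w_m\ge\tau(2m-1)-|y_m|$. $\square$

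We can now state the main theorem. Parts (i) and (ii) give the conclusions of [8, Theorem 4.2] under weaker conditions, with an error bound that is uniform in the signal. Part (iii) is the optimality statement.

**Theorem 4.2** *Let $\alpha,\beta\in(0,1/2)$ and $M\ge0$.*

*(i) For any $\Xi$, $T<\infty$ almost surely on the event that $|\langle\Xi\rangle_N|$ does not converge to $\tau$.*

*(ii) For any $\Xi$, even one that depends on the noise,*
$$P_{FA}\le\frac{\alpha}{M+1},\qquad P_{MD}\le\frac{\beta}{M+1}.$$

*(iii) For every deterministic signal $\xi$ and every $N>M$, with $k=k_N(\xi)$,*
$$\Delta_N(\xi;T)\le\begin{cases}
C\,\dfrac{(k\log(eN))^{2/3}}{\log^{1/6}(1/\alpha)}&\text{under }\mathcal H_1,\\[3mm]
C\,\dfrac{k^2+\log^{2/3}(eN)}{\log^{1/6}(1/\beta)}&\text{under }\mathcal H_0.
\end{cases}$$

*Proof of (i).* Every $u\in K_{m,s}$ has $|\langle u\rangle_N|\ge\tau$, so $R_N\ge\sqrt N(\tau-|\langle Y\rangle_N|)$. Hence, if $T>N\ge\max(N_0,M+1)$,
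$$-r_\beta(N,2)\le\sqrt N(|\langle Y\rangle_N|-\tau)\le r_\alpha(N,1).\tag{4}$$
Both thresholds are $O(\sqrt{\log N})$, and $\langle X\rangle_N\to0$ a.s. So $T=\infty$ implies $|\langle\Xi\rangle_N|\to\tau$, outside a null set.

*Proof of (ii).* Suppose $\Xi^N$ lies in a closed convex set $K$, and let $w=Y^N-\Pi_KY^N$. By (1), $\|w\|^2\le w\cdot X^N$. On $E_\gamma$ it follows that $\|w\|\le r_\gamma(N,\kappa(w))$.

Under $\mathcal H_0$, apply this with $K=K_0$ on $E_\alpha$. The first condition in step 1 never holds. Neither does the second, because constant vectors give $\sqrt N|\langle X\rangle_N|\le r_\alpha(N,1)$.

Under $\mathcal H_1$, apply it on $E_\beta$ with a set $K_{m,s}$ containing $\Xi^N$. Proposition 4.1(ii) gives $R_N\le r_\beta(N,2)$, so the test never decides $0$. Proposition 3.3 yields both bounds.

*Proof of (iii).* Fix a competitor. Let $\xi$ satisfy $\mathcal H_i$, and let $A$ and $L$ be as in Proposition 3.4. Put $\varepsilon=\varepsilon_\alpha(N,k)$ if $i=1$, and $\varepsilon=\varepsilon_\beta(N,1)$ if $i=0$. We may assume $\varepsilon\le1$. Then $L\ge1$ and $e^{-L}\le L^{-1/6}\le\varepsilon$.

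If $\xi^N$ satisfies the relaxed constraints of $\mathcal H_{1-i}$, then $\mathbb P_\xi[A]\le e^{-L}$ and we are done. This covers $N<N_0$. We exclude this case from now on.

*Case $i=1$.* Take $U=\rho+Z$, with $Z=v\cdot X^N$, from Proposition 3.4(ii) applied to $K_0$. Let $J$ be the last $n\le N$ with $|\langle X\rangle_n|\ge\tau/2$, and let $J=0$ if there is none. Proposition 4.1(i) gives $\kappa(W_N)\le3k+J\le(3+J)k$. By (2), $T>N$ implies
$$U\le\|W_N\|\le\sqrt{2L}+5(3+J)\varepsilon.$$

The variables $U$ and $J$ are dependent. However, for every interval $I$ and every $0\le j\le N$,
$$\mathbb P[Z\in I,\ J=j]\le|I|\,e^{-\tau^2j/16}.\tag{5}$$
This is clear for $j=0$. For $j\ge1$, write $G=\sqrt j\langle X\rangle_j$ as $cZ+\sqrt{1-c^2}\,Z'$, with $Z'$ standard Gaussian and independent of $Z$. On $\{J=j\}$ we have $\tau^2j/4\le G^2\le Z^2+Z'^2$. The left side of (5) is therefore at most
$$e^{-\tau^2j/16}\,\mathbb E\big[\mathbf 1_{\{Z\in I\}}e^{Z^2/4}\big]\,\mathbb Ee^{Z'^2/4}\le e^{-\tau^2j/16}\,\frac{|I|}{\sqrt{2\pi}}\,\sqrt2,$$
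which proves (5). Consequently,
$$\mathbb P_\xi[A,\ T>N]\le L^{-1/6}+5\varepsilon\sum_{j\ge0}(3+j)e^{-\tau^2j/16}\le C\varepsilon.$$

*Case $i=0$.* Take $U_s$ from Proposition 3.4(ii) applied to $K_{N_0,s}$, for $s=\pm1$. Put $x=2L^{1/12}$. Let $F$ be the event that $|\langle X\rangle_n|\le x$ and $|X_n|\le x\sqrt n$ for all $n$. Then
$$\mathbb P[F^c]\le2\sum_{n\ge1}e^{-nx^2/2}\le4e^{-2L^{1/6}}\le L^{-1/6}.$$

On $F$, Proposition 4.1(iii) applies to $Y^N$ with $B=2\tau+x$. If $m>k^2(1+3\tau+2x)^2$, then $m>k$, and Definition 3.2 gives
$$\tau(2m-1)-|Y_m|\ge m/k-\tau-x\sqrt m\ge B\sqrt m.$$
So $V_m=0$ for these $m$. For all other $m$, $V_m\le mB^2\le Ck^2L^{1/3}$.

On $F\cap\{T>N\}$ we thus have, by (2),
$$\min_sU_s\le\sqrt{r_\beta(N,2)^2+Ck^2L^{1/3}}\le\sqrt{2L}+10\varepsilon+Ck^2L^{-1/6}.$$
Each $U_s$ has density below $1/2$. Proposition 3.4(ii) now gives
$$\mathbb P_\xi[A,\ T>N]\le3L^{-1/6}+10\varepsilon+Ck^2L^{-1/6}.\qquad\square$$

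For a fixed signal that eventually stays away from the tolerance, only times of order $L$ matter. The comparison therefore holds at all times at once.

**Corollary 4.3** *Let $M=0$ and $\alpha,\beta\to0$.*

*(i) Let $\xi$ satisfy $\mathcal H_i$, with $\liminf_N\big||\langle\xi\rangle_N|-\tau\big|>0$ and $k_N(\xi)\log N=o(N^{1/4})$. Put $L=\log(1/\gamma_i)$. Uniformly over $(T',D')\in\mathcal T(\alpha,\beta)$,*
$$\sup_N\mathbb P_\xi[T'\le N<T]\to0,\qquad\mathbb E_\xi(T-T')_+=o(L).$$
*If $k_N(\xi)$ is bounded, the supremum is at most $\max(\alpha,\beta)+O(L^{-1/6}\log^{2/3}L)$.*

*(ii) Under Assumption 3.1 and either hypothesis,*
$$\mathbb P[T\le N]\ge\mathbb P[T'\le N]-o(1),$$
*uniformly in $N$ and in $(T',D')\in\mathcal T(\alpha,\beta)$.*

*Proof.* (i) Choose $\delta>0$ below the liminf and put $N_1=\lceil48L/\delta^2\rceil$. Since $L^{1/3}d^{2/3}\le L+d$, for large $L$ and all $N\ge N_1$,
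$$r_{\gamma_i}(N,2)^2\le6L+24\log(eN)\le\delta^2N/4.$$
For such $N$, (4) shows that $T>N$ forces $|\langle X\rangle_N|\ge\delta/2$. So $\mathbb P_\xi[T>N]\le e^{-\delta^2N/8}$.

For $N\le N_1$, we use
$$\mathbb P_\xi[T'\le N<T]\le\max(\alpha,\beta)+\Delta_N(\xi;T).$$
Theorem 4.2(iii), with $k_N\le k_{N_1}$, gives the claims about the supremum. Under $\mathcal H_0$ the complexity is bounded by Remark 1(a). Summing both estimates over $N$ bounds $\mathbb E_\xi(T-T')_+$ by $o(N_1)+o(1)$.

(ii) By Remark 1, almost every realization of $\Xi$ satisfies the conditions of (i). Take any sequence of vanishing levels, competitors and times. Condition on $\Xi$ and apply dominated convergence. $\square$

## 5. COMPARISON AND DISCUSSION

### 5.1. The limit for any test

The cube-root term in $r_\gamma$ produces the exponents $1/6$ and $2/3$ in Theorem 4.2. We now show that every test pays this price.

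**Theorem 5.1** *Let $N_0=1$. There are absolute constants $c,L_0>0$ with the following property. Suppose $L=\log(1/\alpha)\ge L_0$, $\beta\in(0,1/2)$, $N\ge L$ and $k\ge1$. For every $(T^*,D^*)\in\mathcal T(\alpha,\beta)$, there is a deterministic signal $\xi$ satisfying $\mathcal H_1$ and Assumption 3.1, with $k_N(\xi)\le k$, such that*
$$\Delta_N(\xi;T^*)\ge c\min\Big\{1,\frac{(k\log(eN))^{2/3}}{L^{1/6}}\Big\}-\beta.$$

*Proof.* We construct $2^p$ signals at distance $\sqrt{2L}$ from $K_0$, all with the same nearest point. A tailored test detects any given one of them by time $N$ with probability $1/2$. No single test does so for all of them.

*Step 1: a staircase.* Put
$$b=\min(k,\lfloor L^{1/4}\rfloor),\quad q=\min\Big(\Big\lfloor\frac{\log N}5\Big\rfloor,\lfloor L^{1/4}\rfloor\Big),\quad g=\Big\lfloor\Big(\frac L{1280bq}\Big)^{1/3}\Big\rfloor,$$
and $p=bqg$. For large $L_0$ these are positive integers, and $bq$ is at least a constant times $\min(L^{1/4},k\log(eN))$. Hence, for an absolute constant $c_1>0$,
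$$p\ge c_1L^{1/3},\qquad p/\sqrt L\ge c_1\min\{1,\varepsilon_\alpha(N,k)\}.\tag{6}$$

Define a vector $a$ as follows. Its first entry is $16g$. Then, for $j=0,\dots,q-1$ in order, append $4g$ plateaus of length $4^j$, with heights
$$2^{-j}(16g-2i+1),\qquad i=1,\dots,4g.$$
Split the plateaus at scale $j$ into $g$ consecutive groups of four. To each group attach the vector $h$ that equals $2^{-j}(1,-1,-1,1)$ on its four plateaus and vanishes elsewhere. These vectors have disjoint supports, zero sum and squared norm $4$. They are orthogonal to $a$, because the four heights are in arithmetic progression.

Add the vectors $h$ to $a$ with arbitrary signs. Plateau $i$ at scale $j$ then has height between $2^{-j}(16g-2i)$ and $2^{-j}(16g-2i+2)$. So the result is positive and nonincreasing. Its squared norm is at most $(4gq+1)(16g)^2\le1280qg^3$, and its length is at most $2g4^q$.

*Step 2: the signals.* Let $\tilde a$ be $a$ in reverse order. Form $w^0\in\mathbb R^N$ from $b$ blocks. Block $l<b$ is $(-1)^{l-1}(a,-\tilde a)$, and block $b$ is $(-1)^{b-1}(a,0,\dots,0)$. The blocks fit because $4bg4^q\le4N^{11/12}\le N$. Put $\sigma_n=(-1)^{l-1}$ on block $l$.

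The $b$ copies of $a$ carry $p$ perturbation vectors $h_1,\dots,h_p$. By Step 1,
$$\|w^0\|^2+4p\le2560\,bqg^3\le2L.$$
We can therefore choose $\theta\ge1$ such that all the vectors
$$w^\omega=\theta w^0+\sum_{l=1}^p\omega_lh_l,\qquad\omega\in\{\pm1\}^p,$$
have squared norm $2L$. Each $w=w^\omega$ has four properties:

- $\sigma_nw_n$ is nonincreasing within each block;
- $w$ has equal values on the two sides of each block boundary;
- $w$ sums to zero on each block except the last;
- $\sigma_Nw_N\ge0$.

Indeed, these properties define a convex cone that contains both $w^0$ and $w^0+\sum\omega_lh_l$. With $w_{N+1}=0$, they imply
$$\sigma_n(w_n-w_{n+1})\ge0,\qquad\sigma_nS_n(w)\ge0\qquad(1\le n\le N).$$

Define $u^0\in K_0$ by $S_n(u^0)=\sigma_n\tau n$, and put $\xi^\omega=u^0+w^\omega$. Then $|S_n(\xi^\omega)|\ge\tau n$ for $n\le N$. On a block starting at index $m$, the entries $\sigma_nu^0_n$ are $\tau(2m-1),\tau,\dots,\tau$. They are nonincreasing, so $\kappa(\xi^\omega)\le b\le k$.

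*Step 3: the competitors.* For $w=w^\omega$ and $u\in K_0$, summation by parts gives
$$w\cdot(u-u^0)=\sum_{n=1}^N(w_n-w_{n+1})\big(S_n(u)-\sigma_n\tau n\big)\le0.\tag{7}$$
Consider the test that stops at time $N$ with decision $1$ if
$$w\cdot(Y^N-u^0)\ge\|w\|\sqrt{2L}.\tag{8}$$
Otherwise it follows the test of Section 4 with levels $(\alpha/2,\beta)$ and buffer $N$. By (7), the event (8) has probability at most $Q(\sqrt{2L})\le\alpha/2$ under $\mathcal H_0$. So this test belongs to $\mathcal T(\alpha,\beta)$. Under $\xi^\omega$, the event (8) has probability $1/2$.

*Step 4: the given test.* Let $A=\{T^*\le N,D^*=1\}$, so that $\mathbb P_{u^0}[A]\le e^{-L}$. Let $\Lambda_\omega$ be the likelihood ratio of $\xi^\omega$ against $u^0$, and let $\bar\Lambda=2^{-p}\sum_\omega\Lambda_\omega$. Under $\xi^\omega$ we have $\log\Lambda_\omega\sim\mathcal N(L,2L)$ and
$$\frac{\bar\Lambda}{\Lambda_\omega}=\prod_{l=1}^p\frac{1+e^{-2G_l}}2,$$
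where the variables $G_l=\omega_lh_l\cdot(Y^N-u^0)$ are iid $\mathcal N(4,4)$. Now
$$\mathbb E\sqrt{\frac{1+e^{-2G_l}}2}\le\frac{1+\mathbb Ee^{-G_l}}{\sqrt2}=\frac{1+e^{-2}}{\sqrt2}<e^{-1/5}.$$
By Markov's inequality, $\bar\Lambda>e^{-p/5}\Lambda_\omega$ has probability at most $e^{-p/10}$.

Split $A$ according to whether $\bar\Lambda\le e^{L-p/10}$. This gives
$$\begin{aligned}
2^{-p}\sum_\omega\mathbb P_{\xi^\omega}[A]&\le e^{L-p/10}\,\mathbb P_{u^0}[A]+2^{-p}\sum_\omega\mathbb P_{\xi^\omega}[\bar\Lambda>e^{L-p/10}]\\
&\le2e^{-p/10}+Q\Big(\frac p{10\sqrt{2L}}\Big).
\end{aligned}$$
Fix an $\omega$ for which $\mathbb P_{\xi^\omega}[A]$ obeys this bound. By Proposition 3.4(i), $\mathbb P_{\xi^\omega}[T^*\le N,D^*=0]\le\beta$. The competitor $(T',D')$ of Step 3 therefore satisfies
$$\mathbb P_{\xi^\omega}[T'\le N<T^*,\ D'=1]\ge\frac12-Q\Big(\frac p{10\sqrt{2L}}\Big)-2e^{-p/10}-\beta.$$
By (6), this is at least $2c\min\{1,\varepsilon_\alpha(N,k)\}-\beta$ for suitable $c$ and $L_0$.

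Finally, take $\xi^N=(1+\eta)\xi^\omega$ and $S_n(\xi)=2\tau n$ for $n>N$. For $\eta>0$, this signal satisfies $\mathcal H_1$, Assumption 3.1 and $k_N(\xi)\le k$. For small $\eta$, continuity gives the stated bound. $\square$

Theorems 4.2 and 5.1 together give a sharp threshold. Take $N_0=1$, $\alpha=\beta\to0$ and $N\ge\log(1/\alpha)$. A test whose shortcoming at time $N$ vanishes uniformly over the alternatives of complexity at most $k$ exists if and only if
$$k\log N=o\big(\log^{1/4}(1/\alpha)\big).$$
Whenever such a test exists, the test of Section 4 with $M=0$ is one.

### 5.2. Comparison with tests based on the empirical mean

SeqRDT with the thresholds of [8] belongs to no class $\mathcal T(\alpha,\beta)$ with $\alpha+\beta<1$, whatever its buffer. Its upper threshold is $\tau+O(N^{-1/2})$, so by the law of the iterated logarithm it stops a.s. under the constant signal $\tau$. Proposition 3.4(i) then forces $\alpha+\beta\ge1$.

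Wider thresholds restore the levels but cannot give optimal speed. Call $(T',D')$ a *mean-threshold test* if there are deterministic $\lambda(n)\in[0,\infty]$ with two properties. It decides $1$ at time $n$ only if $|\langle Y\rangle_n|>\lambda(n)$, and it has stopped by time $n$ whenever this inequality holds. This covers SeqRDT with any thresholds and buffer. It also covers the tests obtained from the Gaussian confidence sequences of [11, 12].

**Proposition 5.2** *Let $N_0=1$, $M=0$, $\alpha=\beta=e^{-L}$ and $0<\delta\le B/12$. Put $n_1=\lfloor1.7L/B^2\rfloor$, and consider the signal*
$$\xi_n=\tau+\begin{cases}B,&n\le n_1,\\B/3,&n_1<n\le4n_1,\\\delta,&n>4n_1.\end{cases}$$
*As $L\to\infty$,*
$$\mathbb P_\xi[T\le7L/B^2]\to1,\qquad\mathbb P_\xi[T'\le L/\delta^2]\to0,$$
*where the second limit is uniform over mean-threshold tests in $\mathcal T(\alpha,\alpha)$.*

*Proof.* Take $N=4n_1$, $u^0=(\tau,\dots,\tau)$ and $w=\xi^N-u^0$. The vector $w$ is positive and nonincreasing. So (7) holds with $\sigma\equiv1$, and (8) defines a competitor as before. Since
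$$\|w\|^2=\tfrac43B^2n_1=(34/15+o(1))L$$
and $34/15>2$, this competitor decides $1$ at time $N$ with probability tending to one. Also $k_N(\xi)=1$, so Theorem 4.2(iii) gives the first limit.

For the second limit, Proposition 3.4(i) gives $\mathbb P[T'\le n]\le2\alpha$ under the constant signal $\tau$. Hence, for every $n$,
$$\sqrt n(\lambda(n)-\tau)\ge Q^{-1}(2\alpha)=(1+o(1))\sqrt{2L}.$$
On each of the three pieces of $\xi$, the function $(S_n(\xi)-\tau n)/\sqrt n$ is convex in $\sqrt n$. It equals $B\sqrt n$ on the first piece and $B\sqrt{n_1}$ at $n=4n_1$. At $n=L/\delta^2$ it is at most $(1+3.4\delta/B)\sqrt L$. It is therefore at most $\sqrt{1.7L}$ for all $n\le L/\delta^2$.

Since $\sqrt2-\sqrt{1.7}>0.1$, the probability of deciding $1$ by time $L/\delta^2$ is at most $2(L/\delta^2)Q(0.1\sqrt L)$ for large $L$. This tends to zero. The probability of deciding $0$ is at most $\alpha$. $\square$

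The ratio $B^2/(7\delta^2)$ between the two sample sizes can be made arbitrarily large.

## 6. CONCLUSION AND FUTURE WORK

For the problem of [8], one test controls both error probabilities for every signal. Under the convergence assumption, it also has the asymptotically smallest stopping time in distribution. Under the alternative, its worst-case shortcoming has the best possible order jointly in the level, the time and the number of monotone pieces, in the range of Theorem 5.1.

The error bounds hold at every level, but the optimality bounds are informative only at very small levels. We have not optimized constants or run simulations. We have proved the matching lower bound only under $\mathcal H_1$. The sharp order under $\mathcal H_0$, the exact constant under $\mathcal H_1$ and the vector-valued case remain to be determined.
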